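# On the Number of Linear Parts of Retractions onto a Finitely Generated Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection onto a finitely generated cone has one linear part for each face of the cone. We ask how many linear parts a piecewise linear retraction onto the cone must have if its Lipschitz constant is at most $L$. For $L=1$ no retraction has fewer parts than the projection. For a full-dimensional cone with $n\ge 1$ facets, the least possible number $n+1$ is reached exactly when $L$ is at least the reciprocal of the inradius. Between these extremes we prove a lower bound for products of such cones, which for the nonnegative orthant of $\mathbb{R}^m$ reads $(1+L^2)^{m/L^2}$. The bound for the orthant is attained if and only if $L^2$ is an integer dividing $m$, and for $L>1$ we describe all retractions that attain it.

**Keywords:** projection map, finitely generated cone, piecewise linear retraction, Lipschitz constant

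## 1 Introduction

The usual way to turn an arbitrary vector into an element of a convex set is to project it onto the set. Often any map would do that takes its values in the set and leaves the points of the set in place, provided that it is simple and does not magnify errors too much. In this paper we examine how these two requirements compete for finitely generated cones. (For piecewise affine maps stored as tables in control theory, see [1]. For replacements of the projection in neural networks, see [5], [8], [11].)

Let $A$ be a real matrix with $m$ rows, and let $K=\mathrm{Im}_+A:=\{Ax:x\ge 0\}$. Throughout, *cone* means a set of this form, and norms are Euclidean unless stated otherwise. We write $F\triangleleft K$ if $F$ is a (nonempty) face of $K$, and $F^\Delta:=F^\perp\cap K^*$ for the complementary face in the dual cone. The symbols $\mathrm{lin}$ and $\mathrm{ri}$ denote linear hull and relative interior. The nearest point map onto a closed convex set $C$ is $p_C$, and $P_V$ is the matrix of the orthogonal projection onto a subspace $V$.

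Ujvári ([9], Theorem 1.1) showed that the cones $F-F^\Delta$ ($F\triangleleft K$) have nonempty interiors and cover $\mathbb{R}^m$, and that

$$p_K(y)=P_{\mathrm{lin}F}\,y\qquad (y\in F-F^\Delta). \tag{1}$$

Thus the linear parts of $p_K$ are in bijection with the faces of $K$, and the orthant $\mathbb{R}^m_+$ already has $2^m$ of them. Are so many parts necessary, and how many can be saved by allowing a larger Lipschitz constant? To make this question precise we need some definitions.

A map $r:\mathbb{R}^m\to\mathbb{R}^m$ is *piecewise linear* if it is continuous and there is a finite list of matrices such that, for every $y$, we have $r(y)=My$ for some $M$ on the list (see [7]). Its *linear parts* are the matrices with which it agrees on some nonempty open set. It is a *retraction* onto $K$ if $r(\mathbb{R}^m)\subseteq K$ and $r(y)=y$ for $y\in K$. For $L\ge1$ let

$$N_L(K):=\text{the least number of linear parts of an $L$-Lipschitz piecewise linear retraction onto $K$.}$$

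We count different matrices, so our lower bounds also apply to the number of regions of linearity (for the relation of the two counts, see [10]). They concern the size of an explicit description of the map, not the time needed to evaluate it.

We denote the set of fixed points of a map $g$ by $\mathrm{Fix}\,g$, and say that $g$ *fixes* a set $V$ if $V\subseteq \mathrm{Fix}\,g$. A cone is *solid* if it has interior points. If $b_1,\dots,b_n$ ($n\ge1$) are the unit inner normals of the facets of a solid cone $K$, then its *inradius* is

$$\rho(K):=\max_{\|v\|=1}\ \min_{1\le i\le n} b_i^Tv\ \in(0,1].$$

This is the condition measure of Goffin [4].

Our main result is the following.

**Theorem 1.1.** *Let $L\ge 1$.*

a) *For every cone $K$, the number $N_1(K)$ equals the number of faces of $K$. Moreover, if $r$ is any $1$-Lipschitz piecewise linear map with $\mathrm{Fix}\,r=K$, then for every $F\triangleleft K$ it has a linear part $M$ with $\mathrm{Fix}\,M=\mathrm{lin}\,F$.*

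b) *If $K$ is solid and has $n\ge1$ facets, then $N_L(K)\ge n+1$, with equality if and only if $L\ge 1/\rho(K)$.*

c) *If $K_1,\dots,K_d$ are solid cones with $n_1,\dots,n_d\ge1$ facets, then*

$$N_L(K_1\times\dots\times K_d)\ \ge\ \prod_{j=1}^d\,(1+n_jL^2)^{1/L^2}.$$

*For a solid cone $C$ with $n\ge 1$ facets and a positive integer $k$ dividing $d$,*

$$N_{\sqrt k/\rho(C)}(C^d)\ \le\ (1+kn)^{d/k}\ \le\ N_{\sqrt k}(C^d).$$

d) *For the nonnegative orthant,*

$$N_L(\mathbb{R}^m_+)\ \ge\ (1+L^2)^{m/L^2},$$

*with equality if and only if $L^2$ is an integer dividing $m$. In the whole range $1\le L\le\sqrt m$, the logarithms of the two sides differ by a factor of at most $4$.*

We know of no earlier bounds on $N_L(K)$ apart from the upper bounds given by the projection and by retractions that move every point along a fixed line. Retractions of the latter kind are studied by Németh [6], and they are the building blocks of our upper bounds. The proof of a) rests on a theorem of Browder [2]. A trade-off between size and Lipschitz constant in a different setting, the interpolation of noisy data, is due to Bubeck and Sellke [3].

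Section 2 contains the proof of Theorem 1.1, except for the "only if" statement in d). That statement is obtained in Section 3, where we determine the extremal retractions onto the orthant for $L>1$. In Section 4 we consider thin cones, nonlinear parts and other norms, and list the cases that remain open.

## 2 Proof of the main theorem

We begin with four lemmas. The first one collects standard facts (see [7]).

**Lemma 2.1.** *A piecewise linear map $r$ has finitely many linear parts, and for every $y$ one of them satisfies $My=r(y)$. The least Lipschitz constant of $r$ is the largest operator norm of its linear parts.*

*Proof.* Every linear part is on the defining list, since finitely many proper subspaces cannot cover a nonempty open set. Let $G$ be the complement of the union of the subspaces $\mathrm{Ker}(M-M')$, where $M\ne M'$ are on the list. By continuity, $r$ agrees with a single matrix near each point of $G$. As $G$ is dense, the first statement follows.

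A segment with endpoints in $G$ has only finitely many points outside $G$. So the largest norm is a Lipschitz constant on $G$, and hence everywhere. Clearly no smaller number is a Lipschitz constant. $\square$

The second lemma is the finite-dimensional case of Browder's theorem [2]. We recall its short proof.

**Lemma 2.2.** *Let $g:\mathbb{R}^m\to\mathbb{R}^m$ be $1$-Lipschitz, with $C:=\mathrm{Fix}\,g\neq\emptyset$, and let $y\in\mathbb{R}^m$. For $0<t<1$ the equation $x=(1-t)y+t\,g(x)$ has a unique solution $x_t$, and $x_t\to p_C(y)$ as $t\to1$.*

*Proof.* Existence and uniqueness follow from the contraction principle. For $c\in C$ we have $(g(x_t)-x_t)^T(x_t-c)\le0$. Also $t(g(x_t)-x_t)=(1-t)(x_t-y)$, so $(x_t-y)^T(x_t-c)\le 0$. Hence $x_t$ is bounded and $g(x_t)-x_t\to0$. Every accumulation point $x$ therefore lies in $C$ and satisfies $(x-y)^T(x-c)\le0$ for all $c\in C$. This means that $x=p_C(y)$. $\square$

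The next lemma describes the linear parts that are used near a face.

**Lemma 2.3.** *Let $r$ be a piecewise linear retraction onto a solid cone $K$, and let $F\triangleleft K$. There is an open ball $U$, centred at a point $x\in\mathrm{ri}\,F$, such that every linear part that agrees with $r$ at some point of $U$ fixes $\mathrm{lin}\,F$.*

*Consequently, for every $u\in\mathbb{R}^m$ there is a linear part $M$ which fixes $\mathrm{lin}\,F$ and satisfies $b^TMu\ge0$ for the inner normal $b$ of each facet containing $F$.*

*Proof.* If a part $M$ does not fix $\mathrm{lin}\,F$, then $\mathrm{lin}\,F\cap\mathrm{Fix}\,M$ is a proper subspace of $\mathrm{lin}\,F$. Choose $x\in\mathrm{ri}\,F$ outside all these subspaces. For each such part we have $Mx\ne x=r(x)$, so $My\ne r(y)$ on a ball $U$ around $x$.

For small $\varepsilon>0$ it follows that $r(x+\varepsilon u)=x+\varepsilon Mu$ with a part $M$ that fixes $\mathrm{lin}\,F$. This vector lies in $K$, and $b^Tx=0$. Hence $b^TMu\ge0$. $\square$

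The last lemma limits how far such a part can move a vector parallel to the face.

**Lemma 2.4.** *If a matrix $M$ fixes a subspace $V$, and $\|M\|\le L$ with $L\ge 1$, then*

$$\|P_VMu\|^2\le (L^2-1)\|u\|^2\qquad(u\in V^\perp).$$

*Proof.* Let $w:=P_VMu$. For $v\in V$ we have $v^TM^Tw=v^Tw$, so $M^Tw=w+w'$ with $w'\in V^\perp$. From $\|M^Tw\|\le L\|w\|$ we get $\|w'\|^2\le(L^2-1)\|w\|^2$. Therefore

$$\|w\|^2=w^TMu=(w')^Tu\le\sqrt{L^2-1}\,\|w\|\,\|u\|. \qquad\square$$

Now let $K$ be solid with unit inner facet normals $b_1,\dots,b_n$, and let $v$ be a unit vector at which $\rho(K)$ is attained. Put $\beta_i:=b_i^Tv$, and define the *shift* onto $K$ by

$$s_K(y):=y+\max\{0,\,-b_1^Ty/\beta_1,\dots,-b_n^Ty/\beta_n\}\,v .$$

**Proposition 2.1.** *The shift is a piecewise linear retraction onto $K$. It has at most $n+1$ linear parts, and it is $1/\rho(K)$-Lipschitz.*

*Proof.* It is plainly a retraction, and its parts are among $I$ and the matrices $M_i:=I-vb_i^T/\beta_i$. Write $y=y'+\tau b_i$ with $y'\perp b_i$. Then $M_iy=y'-\tau(v-\beta_ib_i)/\beta_i$, so

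$$\|M_iy\|\le\|y'\|+|\tau|\sqrt{\beta_i^{-2}-1}\le\|y\|/\beta_i\le \|y\|/\rho(K).$$

Lemma 2.1 gives the Lipschitz bound. $\square$

For the lower bound in c) we violate a random set of constraints by random amounts, and show that a single matrix is unlikely to repair all the violations.

Let $\mathbb{R}^m=E_1\oplus\dots\oplus E_d$ be an orthogonal decomposition. Let $K_j$ be a solid cone of the space $E_j$ with $n_j\ge1$ facets. Put

$$k:=L^2,\qquad q_j:=(1+kn_j)^{-1/k}.$$

Choose the following $2d$ random variables independently. The vector $a_j\in E_j$ is uniformly distributed on the unit inner facet normals of $K_j$. The number $z_j\ge0$ has the distribution function

$$\Pr(z_j\le h)=\min\{1,\,q_je^{h^2}\}\qquad(h\ge0). \tag{2}$$

In particular, $z_j=0$ with probability $q_j$. The substitution $t=q_je^{h^2}$ gives

$$\mathbb{E}\big[e^{(k-1)z_j^2}\,\mathbf 1_{\{z_j>0\}}\big]=\int_{q_j}^1\Big(\frac t{q_j}\Big)^{k-1}dt=\frac{q_j(q_j^{-k}-1)}{k}=n_jq_j. \tag{3}$$

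For an outcome $(z,a)$ let $S:=\{j:z_j>0\}$ and $u:=-\sum_jz_ja_j$. We say that a matrix $M$ *serves* the outcome if

$$M\text{ fixes }\{a_j:j\in S\}^\perp,\qquad\text{and}\qquad a_j^TMu\ge0\quad(j\in S).$$

**Proposition 2.2.** *A matrix $M$ with $\|M\|\le L$ serves the random outcome with probability at most $q_1\cdots q_d$.*

*Proof.* We may assume that $M$ serves some outcome. Let $J$ be the set of those $j$ for which $M$ does not fix $E_j$.

For $j\in J$ there is a facet normal $\bar a_j$ of $K_j$ such that $M$ fixes $E_j\cap\bar a_j^\perp$. It is unique, because two different facets of $K_j$ together span $E_j$. Hence every outcome served by $M$ satisfies

$$z_j>0,\quad a_j=\bar a_j\qquad(j\in J). \tag{4}$$

The matrix $M$ fixes $V:=\{\bar a_j:j\in J\}^\perp$, and this subspace contains $E_j$ for $j\notin J$. Put

$$u_J:=-\sum_{j\in J}z_j\bar a_j\in V^\perp,\qquad h_j:=\|P_{E_j}Mu_J\|\quad(j\notin J).$$

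The numbers $h_j$ depend only on the $z_i$ with $i\in J$. By Lemma 2.4,

$$\sum_{j\notin J}h_j^2\le(k-1)\sum_{j\in J}z_j^2. \tag{5}$$

For a served outcome we have $Mu=Mu_J-\sum_{j\notin J}z_ja_j$. So for $j\in S\setminus J$ the inequality $a_j^TMu\ge 0$ gives

$$z_j\le a_j^TMu_J\le h_j .$$

For $j\notin S$ the inequality $z_j\le h_j$ holds trivially.

Now condition on the variables with indices in $J$. If (4) fails, the outcome is not served. If (4) holds, then by (2) and (5) it is served with conditional probability at most

$$\prod_{j\notin J}\min\{1,q_je^{h_j^2}\}\ \le\ \prod_{j\notin J}q_j\ \prod_{j\in J}e^{(k-1)z_j^2}.$$

Take the expectation. The condition $a_j=\bar a_j$ has probability $1/n_j$, so by (3) each $j\in J$ contributes the factor $q_j$. $\square$

We are ready to prove the four parts of the theorem.

*Proof of part a) in Theorem 1.1:* Let $r$ be $1$-Lipschitz and piecewise linear, with $\mathrm{Fix}\,r=K$. Fix $y$, and let $x_t$ be given by Lemma 2.2 for $g=r$. Some part $M$ satisfies $r(x_t)=Mx_t$ along a sequence $t\to1$. Since $\|M\|\le1$, Lemma 2.2 also applies to $g=M$, and along this sequence it produces the same points $x_t$. Hence

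$$p_K(y)=P_{\mathrm{Fix}\,M}\,y .$$

Let $F\triangleleft K$. By (1), the cone $F-F^\Delta$ is covered by the finitely many subspaces $\mathrm{Ker}(P_{\mathrm{lin}F}-P_{\mathrm{Fix}\,M})$. This cone has interior points, so one of the subspaces is $\mathbb{R}^m$. For the corresponding part, $\mathrm{Fix}\,M=\mathrm{lin}\,F$.

Different faces have different linear hulls, so $r$ has at least as many parts as $K$ has faces. The $1$-Lipschitz retraction $p_K$ has exactly this many.

*Proof of part b) in Theorem 1.1:* Let $r$ be an $L$-Lipschitz piecewise linear retraction onto $K$. As $K$ is solid, $I$ is one of its parts. Apply Lemma 2.3 to the $i$-th facet, with $u=-b_i$. We obtain a part

$$M_i=I-v_ib_i^T,\qquad b_i^Tv_i\ge1 .$$

Since $\mathrm{Fix}\,M_i=b_i^\perp$, the matrices $I,M_1,\dots,M_n$ are different. Thus $N_L(K)\ge n+1$, and by Proposition 2.1 equality holds for $L\ge1/\rho(K)$.

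Conversely, suppose that $r$ has no other parts. Let the $i$-th and $j$-th facets meet in a face $F$ of dimension $m-2$. No other facet contains $F$, so the only parts that fix $\mathrm{lin}\,F$ are $I$, $M_i$ and $M_j$. With the ball $U$ of Lemma 2.3, put

$$G:=\{y\in U: b_i^Ty<0\text{ or }b_j^Ty<0\}.$$

This set is connected, being the union of two intersecting half balls. On $G$ we have $r(y)\ne y$, so $G$ is the union of the relatively closed sets where $r(y)=M_iy$ and where $r(y)=M_jy$.

A point of $U$ with $b_i^Ty<0=b_j^Ty$ is fixed by $M_j$, so it belongs to the first set. Similarly, the second set is nonempty. Hence the two sets have a common point $y$, and there

$$(b_i^Ty)\,v_i=(b_j^Ty)\,v_j=y-r(y)\ne0 .$$

So $v_i$ and $v_j$ are parallel. Any two facets are joined by a chain of adjacent facets (see [12]). Therefore $v_i=c_iv$ for all $i$, with a single unit vector $v$. It follows that $y-r(y)\in\mathbb{R}v$ for every $y$, and so $K+\mathbb{R}v=\mathbb{R}^m$.

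The numbers $\beta_i:=b_i^Tv$ are nonzero, as $c_i\beta_i\ge1$. They all have the same sign. Indeed, if $\beta_i>0>\beta_j$, then the functional given by $|\beta_j|b_i+|\beta_i|b_j$ vanishes on $v$, is nonnegative on $K$ and is positive in its interior. This contradicts $K+\mathbb{R}v=\mathbb{R}^m$.

We may thus assume that $\beta_i>0$ and $c_i\ge1/\beta_i$ for all $i$. Lemma 2.4 with $V=b_i^\perp$ and $u=b_i$ gives

$$L^2-1\ge c_i^2(1-\beta_i^2)\ge\beta_i^{-2}-1 .$$

Hence $L\ge1/\min_i\beta_i\ge1/\rho(K)$.

*Proof of part c) in Theorem 1.1:* Let $r$ be an $L$-Lipschitz piecewise linear retraction onto $K=K_1\times\dots\times K_d$. For each outcome, $F:=K\cap\{a_j:j\in S\}^\perp$ is a face of $K$ whose linear hull is $\{a_j:j\in S\}^\perp$. By Lemma 2.3, some part of $r$ serves the outcome. By Lemma 2.1 and Proposition 2.2, each part does so with probability at most $q_1\cdots q_d$. So there are at least $(q_1\cdots q_d)^{-1}$ parts, which is the claimed lower bound.

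Now let $k$ be a positive integer dividing $d$. The cone $C^k$ has $kn$ facets. Its inradius is at least $\rho(C)/\sqrt k$, as shown by the vector $(v,\dots,v)/\sqrt k$, where $v$ attains $\rho(C)$. Split the $d$ factors into $d/k$ groups of size $k$, and apply the shift onto $C^k$ in each group. By Proposition 2.1, this retraction has at most $(1+kn)^{d/k}$ parts. They are block diagonal, with norms at most $\sqrt k/\rho(C)$.

*Proof of part d) in Theorem 1.1:* The half-line has one facet and inradius $1$. So part c) gives the lower bound, and also equality when $L^2$ is an integer dividing $m$. The converse is trivial for $L=1$, and for $L>1$ it is contained in Theorem 3.1 below.

For $1\le L\le\sqrt m$ put $\ell:=\lfloor L^2\rfloor$, and apply the shift in $\lceil m/\ell\rceil$ groups of at most $\ell$ coordinates. This gives

$$N_L(\mathbb{R}^m_+)\le(1+\ell)^{\lceil m/\ell\rceil}\le (1+L^2)^{4m/L^2},$$

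since $\lceil m/\ell\rceil\le 2m/\ell\le 4m/L^2$. $\square$

We close the section with three examples.

The cone generated by $(1,0)$ and $(1,1)$ has four faces and inradius $\sin(\pi/8)$. Hence $N_L(K)=4$ for $L<1/\sin(\pi/8)\approx2.61$, and $N_L(K)=3$ otherwise.

For the orthant of $\mathbb{R}^{100}$ we obtain the following exact values.

| $L$ | $1$ | $\sqrt2$ | $2$ | $5$ | $\sqrt{50}$ | $\ge 10$ |
|---|---|---|---|---|---|---|
| $N_L(\mathbb{R}^{100}_+)$ | $2^{100}$ | $3^{50}$ | $5^{25}$ | $26^4$ | $51^2$ | $101$ |

Finally, let $C\subseteq\mathbb{R}^3$ be a wide cone over a regular $n$-gon, so that $\rho(C)$ is close to $1$. Let $k$ divide $d$, and put $L=\sqrt k/\rho(C)$. As $\rho(C)\to1$, the lower bound in c) tends to $(1+kn)^{d/k}$. Since $N_L$ is an integer, $N_L(C^d)=(1+kn)^{d/k}$ once the cone is wide enough. So the dependence on the numbers of facets in c) is also sharp.

## 3 The extremal retractions onto the orthant

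Let $k$ divide $m$, and let $\mathcal B$ be a partition of $\{1,\dots,m\}$ into *blocks* of size $k$. The retraction used in the proof of part d) is computed by Algorithm 1, and we call it the *block shift* of $\mathcal B$. Here $y_B$ denotes the subvector with indices in $B$, and $\mathbf 1$ is the all-one vector.

---

**Algorithm 1** The block shift.

**Func** SHIFT($y,\mathcal B$)

```
1: for each block B of the partition do
2:    t := min { y_j : j in B }
3:    if t < 0 then subtract t from every y_j with j in B
4: end for
5: return y
```

---

A *partial transversal* is a set $J$ that has at most one element in each block. There are $(1+k)^{m/k}$ such sets, and they index the parts $R_J$ of the block shift. Namely, $(R_Jy)_B=y_B-y_j\mathbf 1$ if $J\cap B=\{j\}$, and $(R_Jy)_B=y_B$ if $J\cap B=\emptyset$.

We will show that for $L>1$ no other retraction attains the bound in d). (For $L=1$ there are others, for example the coordinatewise absolute value.) Three lemmas prepare the proof. In all of them $k=L^2>1$ is a real number, and $r$ is an $L$-Lipschitz piecewise linear retraction onto $\mathbb{R}^m_+$ with exactly $(1+k)^{m/k}$ parts.

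The *label* of a part $M$ is the set $J:=\{j:Me_j\ne e_j\}$, where $e_j$ is the $j$-th unit vector. Listing $J$ before its complement $\bar J$, we write

$$M=\begin{pmatrix}X&0\\-W&I\end{pmatrix},\qquad Z_M:=\{z\ge0:\ z_J>0,\ z_{\bar J}\le Wz_J\}.$$

For $S\subseteq\{1,\dots,m\}$ let $O_S$ be the set of nonnegative vectors with support $S$, equipped with $|S|$-dimensional Lebesgue measure.

**Lemma 3.1.** *For every part, the entries of $W$ lie in $[0,1]$, and $W^TW=(k-1)I$ and $X=0$. For every $S$, the sets $Z_M\cap O_S$ partition $O_S$ up to null sets.*

*Proof.* In the notation of Section 2 we now have $a_j=e_j$ and $q_j=q:=(1+k)^{-1/k}$. The vector $z$ takes its values in $[0,c]^m$, where $qe^{c^2}=1$.

There are $q^{-m}$ parts, and together they serve every outcome. By Proposition 2.2, each of them therefore serves with probability exactly $q^m$. Moreover, two different parts serve simultaneously with probability zero.

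An outcome served by $M$ satisfies $z_J>0$ and $z_j\le g_j:=\max\{0,(Wz_J)_j\}$ for $j\notin J$. So, given $z_J>0$, the conditional probability that $M$ serves is at most

$$\prod_{j\notin J}\min\{1,qe^{g_j^2}\}\ \le\ q^{m-|J|}e^{\|Wz_J\|^2}\ \le\ q^{m-|J|}e^{(k-1)\|z_J\|^2}.$$

By (3), the last expression integrates to $q^m$ over the event $z_J>0$. Hence all three estimates are equalities for almost every $z_J\in(0,c)^J$. By continuity,

$$0\le Wz_J\le c\mathbf 1,\qquad\|Wz_J\|^2=(k-1)\|z_J\|^2\qquad(z_J\in[0,c]^J).$$

This proves the statements about $W$. Equality in the first estimate shows that, up to probability zero, $M$ serves exactly the outcomes in $Z_M$. Given that its support is $S$, the vector $z$ has a positive density on $(0,c)^S$. Since the sets $Z_M$ are invariant under positive scaling, the partition property follows.

Finally, for $\xi\in\mathbb{R}^J$ take $y=((k-1)\xi,\,-W\xi)$. Then

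$$\|y\|^2=k(k-1)\|\xi\|^2,\qquad\|My\|^2=(k-1)^2\|X\xi\|^2+k^2(k-1)\|\xi\|^2 .$$

Now $\|My\|^2\le k\|y\|^2$ and $k>1$ force $X\xi=0$. $\square$

The set $Z_M$ contains $O_J$, and it meets $O_S$ only if $J\subseteq S$. Lemma 3.1 therefore has the following consequences.

- Different parts have different labels. We write $M_J$ for the part with label $J$, and $Z_J$ for $Z_{M_J}$.
- If $S$ is a label, then $Z_J\cap O_S$ is null for every label $J\subsetneq S$.
- If $S$ is not a label, then these sets partition $O_S$ up to null sets.

In particular every singleton is a label, since $M_\emptyset=I$ and $Z_\emptyset=\{0\}$.

**Lemma 3.2.** *The number $k$ is an integer dividing $m$. There is a partition $\mathcal B$ into blocks of size $k$ such that $M_{\{i\}}=R_{\{i\}}$ for every $i$.*

*Proof.* Let $w_{ji}$ ($j\ne i$) be the entries of the column $W$ belonging to $M_{\{i\}}$. Within $O_{\{i,j\}}$, the sets $Z_{\{i\}}$ and $Z_{\{j\}}$ are given by $z_j\le w_{ji}z_i$ and $z_i\le w_{ij}z_j$, respectively.

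If $\{i,j\}$ is a label, both sets are null, so $w_{ij}=w_{ji}=0$. Otherwise they cover almost all of $O_{\{i,j\}}$. Then $w_{ij}w_{ji}\ge1$, and hence $w_{ij}=w_{ji}=1$. We write $i\sim j$ in the second case, and also when $i=j$.

We claim that $\sim$ is transitive. Suppose that $i\sim j$ and $i\sim l$, but $j\not\sim l$, and let $S=\{i,j,l\}$. Within $O_S$ the set $Z_{\{i\}}$ is given by $z_i\ge\max\{z_j,z_l\}$, so $S$ is not a label. Neither $\{i,j\}$ nor $\{i,l\}$ is a label. The sets $Z_{\{j\}}$ and $Z_{\{l\}}$ miss $O_S$, because $w_{lj}=w_{jl}=0$.

Thus, up to a null set, $Z_{\{j,l\}}\cap O_S$ is given by $z_i<\max\{z_j,z_l\}$. By definition it is also given by an inequality $z_i\le\alpha z_j+\beta z_l$. This is impossible, as the maximum is not linear on the positive quadrant.

So $\sim$ is an equivalence relation. Since $\sum_{j\ne i}w_{ji}^2=k-1$, every class has exactly $k$ elements. Take the classes as blocks. The equality $M_{\{i\}}=R_{\{i\}}$ then follows from $X=0$. $\square$

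**Lemma 3.3.** *Every partial transversal $J$ of $\mathcal B$ is a label, and $M_J=R_J$.*

*Proof.* We use induction on $|J|$. The case $|J|\le1$ is known, so let $|J|\ge2$. For $J'\subsetneq J$ we have $M_{J'}=R_{J'}$, and the rows of the corresponding matrix $W$ with indices in $J\setminus J'$ vanish. So $Z_{J'}$ misses $O_J$, and $J$ must be a label.

Apply Lemma 2.3 to the face $\{y\ge0:y_J=0\}$. On the ball $U$ only the parts $M_{J'}$ with $J'\subseteq J$ are used. For $j\in J$ we have

$$(M_{J'}y)_j=0\quad\text{if }j\in J',\qquad (M_{J'}y)_j=y_j\quad\text{if }j\notin J'.$$

Where $y_j<0$, we must have $r(y)_j=0$, since $r(y)\ge0$. On the half ball $y_j>0$ the continuous function $r(y)_j/y_j$ takes its values in $\{0,1\}$. It equals $1$ at the points of the orthant, so it equals $1$ throughout.

Consequently, $r=M_J$ on the part of $U$ where $y_J<0$. Likewise $r=M_{J\setminus\{j\}}$ where $y_j>0$ and $y_{J\setminus\{j\}}<0$. By continuity the two matrices agree on an open subset of the hyperplane $y_j=0$, and hence on the whole hyperplane. Thus

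$$M_Je_l=R_{J\setminus\{j\}}e_l=R_Je_l\qquad(l\ne j).$$

Using this for two different elements $j\in J$, we get $M_J=R_J$. $\square$

**Theorem 3.1.** *Let $L>1$. An $L$-Lipschitz piecewise linear retraction onto $\mathbb{R}^m_+$ has exactly $(1+L^2)^{m/L^2}$ linear parts if and only if $L^2$ is an integer dividing $m$ and the retraction is the block shift of a partition into blocks of size $L^2$.*

*Proof.* Sufficiency was shown in Section 2. For necessity, Lemmas 3.2 and 3.3 provide the partition and $(1+k)^{m/k}$ different parts $R_J$. So $r$ has no other parts.

Fix a block $B$. The vector $r(y)_B$ is nonnegative, and it equals $y_B$ or $y_B-y_j\mathbf 1$ for some $j\in B$. Hence it is either $y_B$ or $y_B-(\min_{j\in B}y_j)\mathbf 1$. If $y_B$ has a negative entry, only the second value is possible.

On the connected set $\{y:y_B>0\}$ the two values differ everywhere, and the first is taken in the interior of the orthant. By continuity, $r(y)_B=y_B$ whenever $y_B\ge0$. Thus $r$ is the block shift. $\square$

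## 4 Remarks on other cones, maps and norms

Let $A$ be an invertible matrix and $\kappa:=\|A\|\,\|A^{-1}\|$. Conjugation by $A$ preserves the number of parts, and it multiplies the Lipschitz constant by at most $\kappa$. So part d) yields a bound for every solid simplicial cone:

$$N_L(\mathrm{Im}_+A)\ \ge\ (1+\kappa^2L^2)^{m/(\kappa^2L^2)}.$$

Next we consider a fixed dimension and many facets. By the upper bound theorem (see [12]), a cone in $\mathbb{R}^{2s+1}$ with at most $sn$ facets has $O(n^s)$ faces for fixed $s$. The following proposition shows that no fixed Lipschitz constant lowers this worst-case order.

**Proposition 4.1.** *For every $L\ge1$ and all positive integers $s,n$, there is a solid cone $K\subseteq\mathbb{R}^{2s+1}$ with at most $sn$ facets such that $N_L(K)>n^s$.*

*Proof.* Put $g(t,\xi):=\max_{1\le i\le n}(2i\xi-i^2t)$, and consider the solid cone

$$C:=\{(t,x,y)\in\mathbb{R}\times\mathbb{R}^s\times\mathbb{R}^s:\ y_j\ge g(t,x_j)\ \ (1\le j\le s)\}.$$

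Let $E$ be the subspace $y_1=\dots=y_s$, and let $Q:=P_E$. The cone $QC$ is solid in $E$, and it is given there by $sy_1\ge\sum_jg(t,x_j)$. The right-hand side is the maximum of $n^s$ linear functions. Each of them is the unique maximum at a point with $t=1$ and $x\in\{1,\dots,n\}^s$. So $QC$ has $n^s$ facets.

We claim that $K_\delta:=(Q+\delta(I-Q))C$ has the required property for small $\delta>0$. Otherwise, along a sequence $\delta\to0$ there are $L$-Lipschitz retractions $r_\delta$ onto $K_\delta$ with at most $n^s$ parts. Passing to a subsequence, we may assume that the parts converge and that $r_\delta$ converges locally uniformly to a map $r$. Then $r$ is piecewise linear with at most $n^s$ parts.

Since $r_\delta$ fixes $Qw+\delta(I-Q)w$ for $w\in C$, the map $r$ fixes $QC$. Since $QK_\delta=QC$, the map $Qr$ takes its values in $QC$. So the restriction of $Qr$ to $E$ is a piecewise linear retraction onto $QC$ with at most $n^s$ parts. This contradicts part b) of Theorem 1.1. $\square$

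Replacing the linear parts by smooth ones does not help either. The next proposition also carries our lower bounds over to polyhedra, for example to boxes.

**Proposition 4.2.** *Let $D$ be a polyhedron, let $x\in D$, and let $K$ be the cone generated by $D-x$. Let $r$ be an $L$-Lipschitz retraction onto $D$. Suppose that $r(y)\in\{g_1(y),\dots,g_N(y)\}$ for all $y$ near $x$, where each $g_i$ is differentiable at $x$. Then $N\ge N_L(K)$.*

*Proof.* The maps $g_i$ with $g_i(x)\ne x$ are not used near $x$, so we may discard them. The maps $u\mapsto(r(x+tu)-x)/t$ are $L$-Lipschitz and vanish at $0$. Hence they converge locally uniformly along some sequence of positive numbers $t\to0$. The limit takes its values in $K$ and fixes $K$. At each $u$ it equals one of the vectors $g_i'(x)u$. $\square$

For the orthant, the exact trade-off extends to other norms.

**Proposition 4.3.** *Let $1<p<\infty$, $p':=p/(p-1)$, $L\ge1$, and $k:=1+(L^{p'}-1)^{p-1}$. Every piecewise linear retraction onto $\mathbb{R}^m_+$ that is $L$-Lipschitz in the $\ell_p$-norm has at least $(1+k)^{m/k}$ linear parts. If $k$ is an integer dividing $m$, the block shift attains this bound.*

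*Proof.* Lemma 2.1 holds in every norm. Write a part in the block form of Section 3. If $\bar J\neq\emptyset$, then by Hölder's inequality the matrix $(-W\ \ I)$ has operator norm $(1+\|W\|_p^{p'})^{1/p'}$. Hence $\|W\|_p^p\le k-1$. This gives (5) with $p$-th powers in place of squares. After the same replacement in (2) and (3), the proof of the lower bound is unchanged.

The parts of the block shift have $X=0$ and $\|W\|_p^p\le k-1$, so their norms are at most $L$. $\square$

The following questions remain open.

- What is the exact value of $N_L(\mathbb{R}^m_+)$ when $L<\sqrt m$ and $L^2$ is not an integer dividing $m$? Does it depend only on $m$ and $\lfloor L^2\rfloor$? In particular, is it $2^m$ for every $L<\sqrt2$?
- For a general solid cone with $n\geq 2$ facets and inradius $\rho$, Theorem 1.1 determines $N_L(K)$ only for $L=1$ and for $L\ge1/\rho$. Is $N_L(K)\le n^{O(1/(\rho L)^2)}$ for $2\le L\le1/\rho$, with an absolute constant in the exponent?
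- What is the order of $\log N_L(K)$ for the cone of nondecreasing vectors, which appears in isotonic regression?

## 5 Conclusion

We studied the least number of linear parts of a piecewise linear retraction onto a finitely generated cone as a function of its Lipschitz constant $L$. At $L=1$ the projection is optimal for every cone. For a solid cone with at least one facet, the number reaches its minimum exactly at the reciprocal of the inradius. For the orthant of $\mathbb{R}^m$ it is at least $(1+L^2)^{m/L^2}$, with equality precisely when $L^2$ is an integer dividing $m$. In that case, if $L>1$, the block shifts are the only optimal retractions.
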